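# Relative volume of comparable pairs under poset majorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial order $Q$ on $n$ levels defines a semigroup of stochastic matrices, those whose transitions respect $Q$. If $X,Y$ are independent uniform probability vectors, how likely is it that this semigroup converts $Y$ into $X$? For a chain, which gives upper-triangular majorization, the answer is $1/n$. We prove that for every connected poset with $n\ge2$ the probability lies between $e^{-C\delta}$ and $e^{-c\delta}$. Here $\delta$ is the statistical dimension of the cone of monotone functions on $Q$, and $c,C$ are absolute constants. A truncated version of $\delta$ gives two-sided bounds, with an explicit finite-size error, on the upper tail of the maximal success probability of conversion.

## 1. Introduction

A resource theory ranks states by what a restricted set of operations can produce from them. For a system with $n$ levels, the states form the simplex $\Delta_{n-1}$ and the operations form a semigroup of row-stochastic matrices. Generic states are expected to be incomparable in high dimension, and for majorization this was proved in [7, 11].

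Cunden, Czartowski, Gramegna and de Oliveira Junior [5] solved the case of upper-triangular matrices, which describes a bath at zero temperature. They showed that one uniform random state converts into another with probability $1/n$ (see also [8]). They also showed that the maximal success probability of conversion is asymptotically uniform on $[0,1]$. A block-triangular extension of the semigroup was studied in [6].

The upper-triangular semigroup allows every decay. Some decays may instead be forbidden, by selection rules or because no part of a composite system may be excited. Allowed transitions can be composed, so they form a partial order $Q$ on the levels. We ask: *which feature of $Q$ decides how likely two generic states are to be comparable?*

### 1.1. Comparability

Write $x\prec^Q y$ if $x=yS$ for a stochastic matrix $S$ with $S_{uv}=0$ unless $u\le v$ in $Q$. Throughout, $X,Y$ are independent and uniform in $\Delta_{n-1}$, and
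$$p(Q)=\mathbb P(X\prec^QY).$$
Call $Q$ *connected* if its comparability graph is connected. Otherwise $p(Q)=0$, since each component conserves its mass.

Let $K$ be the cone of nonincreasing functions on $Q$, and let $\hat z$ be the Euclidean projection of $z\in\mathbb R^Q$ onto $K$. For a standard Gaussian vector $G$, the *statistical dimension* of $K$ is
$$\delta=\delta(Q)=\mathbb E|\hat G|^2 .$$
It is also the expected number of distinct values of $\hat G$, the monotone regression of pure noise. For a chain it equals $1+\frac12+\dots+\frac1n$; see [1].

**Theorem A.** *There are absolute constants $c,C>0$ such that, for every connected poset $Q$ with $n\ge2$ elements,*
$$e^{-C\delta(Q)}\le p(Q)\le e^{-c\delta(Q)} .$$

The upper bound is a concentration estimate, and its Gaussian analogue follows from [1]. The lower bound is the main point. It says that the typical distance of a pair from comparability already determines the order of $\log p(Q)$. Its Gaussian analogue is false (Remark 3.3).

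### 1.2. Conversion with failure

Let $\Pi_Q(x,y)$ be the largest $t\in[0,1]$ such that $tx+(1-t)z\prec^Qy$ for some $z\in\Delta_{n-1}$. For $\varepsilon\ge0$, put
$$\delta_\varepsilon=\delta_\varepsilon(Q)=\mathbb E\,|(\hat G-\varepsilon)_+|^2 .$$

**Theorem B.** *There are absolute constants $c,C>0$ such that, for every poset $Q$ with $n\ge2$ elements and every $0<\varepsilon\le1/50$,*
$$e^{-C\delta_{c\varepsilon}}-e^{-n\varepsilon^2/16}\le \mathbb P\big(\Pi_Q(X,Y)\ge1-\varepsilon\big)\le2e^{-c\delta_{C\varepsilon}} .$$

The subtracted term disappears in the limit of an infinite poset (Corollary 4.2).

### 1.3. Outline of the paper

Section 2 describes the order and its monotones. Section 3 relates $p(Q)$ to earlier work and gives examples. Section 4 treats $\Pi_Q$. The proofs are in Section 5, where the central step is a covering property shared by all posets (Proposition 5.5). One comparison estimate is deferred to Appendix A.

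## 2. Background

We write $|z|$ for the Euclidean norm, $z_\pm$ for positive and negative parts, and $z(A)=\sum_{u\in A}z_u$. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants. A star marks the corresponding object for the reversed order $Q^*$.

### 2.1. Poset majorization

A *down-set* is a set $L$ such that $u\le v\in L$ implies $u\in L$. Let
$$\mathcal C=\operatorname{cone}\{e_v-e_u:u<v\}=\{z:\ z(Q)=0,\ z(L)\le0\text{ for all down-sets }L\}.$$
By Strassen's theorem [14],
$$x\prec^Qy\iff x(L)\le y(L)\text{ for all down-sets }L\iff x-y\in\mathcal C .$$
If $b'$ is obtained from $b$ by moving positive mass down, or negative mass up, then $b-b'\in\mathcal C$.

### 2.2. The cone of monotones

The cone $K$ is polar to $\mathcal C$, so it consists of the linear monotones of the order. Moreau's decomposition gives
$$z-\hat z\in\mathcal C,\qquad\langle\hat z,z-\hat z\rangle=0,\qquad|\hat z|=\operatorname{dist}(z,\mathcal C).$$
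Splitting $\hat G$ into positive and negative parts gives $\delta=\delta_0+\delta_0^*$. Also $\delta\ge1$, because $K$ contains the constants. We shall use the formula
$$\Psi_\varepsilon(z):=|(\hat z-\varepsilon)_+|^2=\max_{f\in K,\ f\ge0}\big(2\langle f,z-\varepsilon\rangle-|f|^2\big).\tag{2.1}$$

To verify it, note that $\langle f,z-\hat z\rangle\le0$ for $f\in K$, so the maximum is at most $\Psi_\varepsilon(z)$. For $f=(\hat z-\varepsilon)_+$, both $f$ and $\hat z-f$ belong to $K$. This forces $\langle f,z-\hat z\rangle=0$ and gives equality. In particular, $\Psi_\varepsilon$ is convex.

## 3. Probability of comparability

Let $H=\{z:z(Q)=0\}$, with the Lebesgue measure $\lambda$ obtained by deleting one coordinate. Let $\varphi(z)=2^{-n}e^{-\|z\|_1}$.

**Proposition 3.1.** *For $n\ge2$,*
$$p(Q)=\frac{\int_{\mathcal C}\varphi\,d\lambda}{\int_H\varphi\,d\lambda}=\frac{\lambda(\operatorname{conv}\{0,\ e_v-e_u:u<v\})}{\lambda(\operatorname{conv}\{e_v-e_u:u\ne v\})}.$$

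*Proof.* The density of $X-Y$ at $z\in H$ is proportional to the volume of $\{y\in\Delta_{n-1}:y+z\ge0\}$, hence to $(1-\|z\|_1/2)_+^{n-1}$. By polar coordinates, all probability densities on $H$ that depend only on $\|z\|_1$ give the same mass to a cone.

Apply this to $\varphi$ and to the indicator of $H\cap\{\|z\|_1\le2\}$. This ball is the polytope in the denominator. By Strassen's theorem for $z_+$ and $z_-$, its intersection with $\mathcal C$ is the polytope in the numerator. ∎

Thus Theorem A also estimates the volume of the *root polytope* of every connected poset. For a chain the normalized volume is a Catalan number [9]. Postnikov [13] gave combinatorial descriptions of such volumes for transitively closed graphs. We know of no earlier estimate of the order of $\log p(Q)$ for general $Q$. A related comparability problem, for the Bruhat order, is treated in [4].

The *width* of $Q$ is the largest size of an antichain.

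**Corollary 3.2.** *Let $Q$ be connected, with $n\ge2$ elements and width $W$.*

1. *We have $\max\{\log n,\,W^2/n\}\lesssim-\log p(Q)\lesssim W\log(en/W)$. Along a sequence of such posets, $p(Q)$ is therefore exponentially small in $n$ if and only if $W/n$ stays bounded away from zero.*
2. *If $Q=\{0,1\}^k$, describing $k$ two-level systems, then $e^{-Cn/k}\le p(Q)\le e^{-cn/k}$.*
3. *If $Q=\{1,\dots,m\}^2$, then $e^{-C\log^8n}\le p(Q)\le e^{-c\log^2n}$. If $Q=\{1,\dots,m\}^d$ with $d\ge3$, then $c_d\,n^{1-2/d}\le-\log p(Q)\le Cn^{1-2/d}\log^8n$, with $c_d>0$.*

Part 3 follows from Theorem A and the bounds on $\delta$ in [3] and [10, Table 1]. The other parts are proved in Section 5.6.

**Remark 3.3.** For a chain, the value $1/n$ holds for all absolutely continuous exchangeable laws [5]. Theorem A does not extend in this way. Let $Q$ consist of one element above $n-1$ incomparable ones. A standard Gaussian vector in $H$ belongs to $\mathcal C$ with probability at most
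$$\sqrt n\int_0^\infty e^{-s^2/2}\frac{s^{n-2}}{(n-2)!}\,ds=e^{-\frac n2\log n+O(n)},$$
although $\delta\le n$.

## 4. The maximal success probability

**Proposition 4.1.** *$\Pi_Q(x,y)=\min y(L)/x(L)$, over down-sets $L$ with $x(L)>0$.*

*Proof.* Let $t\le1$ be the minimum. Monotonicity of $x\mapsto x(L)$ gives $\Pi_Q\le t$. Conversely, adjoin a greatest element $\top$ to $Q$. By Strassen's theorem, $y$ can be transported upwards to $tx+(1-t)e_\top$. Leaving in place the mass that would go to $\top$ gives the required conversion. ∎

Let $\xi_u,\eta_u$, $u\in Q$, be independent exponential variables of rate one. We realize $X=\xi/\xi(Q)$ and $Y=\eta/\eta(Q)$. These vectors are independent of the two totals.

**Corollary 4.2.** *Let an infinite poset $Q$ be the increasing union of finite down-sets $Q_k$. Put $\delta_\varepsilon=\sup_k\delta_\varepsilon(Q_k)\in(0,\infty]$. Then $\Pi_{Q_k}(X,Y)$ converges in distribution to*
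$$\Pi_\infty=\inf_L\eta(L)/\xi(L),$$
*where $L$ ranges over nonempty finite down-sets. For $0<\varepsilon\le1/50$,*
$$e^{-C\delta_{c\varepsilon}}\le\mathbb P(\Pi_\infty\ge1-\varepsilon)\le e^{-c\delta_{C\varepsilon}}.$$
*In particular, $1$ lies in the support of $\Pi_\infty$ if and only if $\delta_\varepsilon<\infty$ for every $\varepsilon>0$.*

## 5. Proofs

Put $Z=\xi-\eta$, which has density $\varphi$. We use three standard results.

* **Concentration** (Talagrand; see [2]). Let $F$ be $\alpha$-Lipschitz for $|\cdot|$ and $\beta$-Lipschitz for $\|\cdot\|_1$. At a vector of independent rate-one exponentials, each of the events $\pm(F-\mathbb EF)\ge s$ has probability at most $\exp(-c\min\{s^2/\alpha^2,s/\beta\})$.
* **Sudakov's inequality** [15]. A compact set $T\subset\mathbb R^Q$ contains a Euclidean $r$-net whose cardinality has logarithm at most $Cr^{-2}(\mathbb E\max_{f\in T}\langle f,G\rangle)^2$.
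* **The majorizing measure theorem** [15]. A finite set $T\subset\mathbb R^Q$ has subsets $T_j$ with $|T_0|=1$, $|T_j|\le2^{2^j}$ and
$$\max_{f\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(f,T_j)\lesssim\mathbb E\max_{f\in T}\langle f,G\rangle .$$

Each $Z_u$ has the law of $\sqrt{2\xi_u}\,G_u$, with $G$ independent of $\xi$, and $\mathbb E\sqrt{2\xi_u}>1$. Jensen's inequality therefore gives
$$\mathbb E\Phi(G)\le\mathbb E\Phi(Z)\quad\text{for convex }\Phi.\tag{5.1}$$

### 5.1. Preparatory propositions

In this subsection $0\le\varepsilon\le1/25$. From now on, $N$ runs over $1,2,4,\dots$. Let $\mathcal L_N$ be the family of down-sets with at most $N$ elements, including the empty set. Define
$$M_N(z)=\max_{L\in\mathcal L_N}z(L),\qquad w_N=\mathbb EM_N(G),\qquad\sigma_\varepsilon=\sum_N\frac{(w_N-\varepsilon N)_+^2}{N}.$$

For an antichain $A$, let $A^-$ be the down-set of elements strictly below some element of $A$. Let $a_N$ be the largest size of an antichain with $|A^-|\le N$. Then, for every $L\in\mathcal L_N$,
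$$L\text{ has width at most }a_N,\quad\text{and }Q\setminus L\text{ has at most }a_N\text{ minimal elements.}\tag{5.2}$$

We also record that if $\|g_N\|_\infty\le\theta_N$ and $\|g_N\|_1\le\theta_NN$, then
$$\Big|\sum_Ng_N\Big|^2\le\sum_{N,N'}\theta_N\theta_{N'}\min(N,N')\le6\sum_N\theta_N^2N.\tag{5.3}$$
The last step uses $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$.

**Lemma 5.1.**

1. $\log\min(n,1/\varepsilon)\lesssim\sigma_\varepsilon\le6\delta_\varepsilon$.
2. *If $a_N\le N$, then $a_N\lesssim w_{2N}$. If $a_N>N$, then $a_N\le100\sigma_\varepsilon$.*
3. *For all $s\ge0$ and $z\in\mathbb R^Q$, we have $\Psi_s(z)\le2\sum_{N<2n}(M_N(z)-sN/2)_+^2/N$.*

*Proof.* (1) For $N\le n$ there is a down-set of size exactly $N$, so $w_N\ge\sqrt{N/2\pi}$. Hence $w_N-\varepsilon N\ge\sqrt N/6$ for $N\le\min(n,1/\varepsilon)$, which gives the first inequality.

For the second, put $\theta_N=(w_N-\varepsilon N)_+/N$ and $f=\sum_N\theta_N\mathbf 1_{L_N}$, where $L_N$ attains $M_N(G)$. Then $\mathbb E\langle f,G-\varepsilon\rangle\ge\sigma_\varepsilon$, and $|f|^2\le6\sigma_\varepsilon$ by (5.3). Insert $f/6$ in (2.1).

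(2) We use an antichain test as in [10]. If $|A|,|A^-|\le N$, the down-set $A^-\cup\{u\in A:G_u>0\}$ shows that
$$w_{2N}\ge|A|/\sqrt{2\pi}.\tag{5.4}$$
This proves the first claim. If $a_N>N$, apply (5.4) at the power of two $N'\in[a_N,2a_N)$. It gives $w_{2N'}-2\varepsilon N'\ge a_N/5$, so $\sigma_\varepsilon\ge a_N/100$.

(3) Let $f\in K$ be nonnegative, and let $t_N$ be the measure of the set of $t>0$ with $N/2<|\{f>t\}|\le N$. The sets $\{f>t\}$ are nested down-sets, so
$$\langle f,z-s\rangle\le\sum_Nt_N(M_N(z)-sN/2),\qquad|f|^2\ge\sum_Nt_N^2N/2 .$$
Use (2.1) and maximize over each $t_N\ge0$. ∎

The next lemma is proved in Appendix A.

**Lemma 5.2.** *The means $\mu_N=\mathbb EM_N(Z)$ satisfy*
$$w_N\le\mu_N\lesssim w_N+a_N,\qquad\mu_N\lesssim N\log\big(e(1+a_N/N)\big).$$

**Proposition 5.3.** *There is an absolute constant $\Gamma\ge1$ such that $\delta_{\Gamma\varepsilon}\le\mathbb E\Psi_{\Gamma\varepsilon}(Z)\lesssim\sigma_\varepsilon$.*

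*Proof.* The first inequality is (5.1). By Lemmas 5.1(2) and 5.2, there is $C_1\ge1$ such that $\mu_N\le C_1w_{2N}$ whenever $a_N\le N$. Take $\Gamma=8C_1$ and put $V_N=M_N(Z)-\mu_N$. Lemma 5.1(3) gives
$$\mathbb E\Psi_{\Gamma\varepsilon}(Z)\lesssim\sum_N\frac{(\mu_N-2C_1\varepsilon N)_+^2}{N}+\sum_{N<2n}\frac{\mathbb E(V_N-\varepsilon N)_+^2}{N}.$$

In the first sum, the terms with $a_N\le N$ contribute at most $2C_1^2\sigma_\varepsilon$. The other terms have $N<a_N\le100\sigma_\varepsilon$. By Lemma 5.2, they contribute at most
$$C\sum_{N<100\sigma_\varepsilon}N\log^2(C\sigma_\varepsilon/N)\lesssim\sigma_\varepsilon .$$

The function $M_N$ has Lipschitz constants $\sqrt N$ and $1$ for the two norms. Concentration gives $\mathbb EV_N^2\lesssim N$ and $\mathbb EV_N^4\lesssim N^2$. The second sum is therefore at most $C\sum_{N<2n}\min\{1,1/(\varepsilon^2N)\}$, which is $\lesssim\sigma_\varepsilon$ by Lemma 5.1(1). ∎

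### 5.2. Proof of the upper bounds

Let $0\le\varepsilon\le1/50$, $t=1-\varepsilon$ and $\sigma=\sigma_{2\varepsilon}$. Define
$$\mathcal E_t=\{t\xi(L)\le\eta(L)\text{ for all down-sets }L\}.$$
The independent events $\{\Pi_Q\ge t\}$ and $\{\xi(Q)\le\eta(Q)\}$ together imply $\mathcal E_t$. Hence $\mathbb P(\Pi_Q\ge t)\le2\mathbb P(\mathcal E_t)$.

Put $\theta_N=(w_N-2\varepsilon N)_+/N$, so that $\sigma=\sum_N\theta_N^2N$. For $N\le\sigma$, Lemma 5.1(2) gives $a_N\le100\sigma$, and Lemma 5.2 then gives $w_N\lesssim N\log(C\sigma/N)$. So there is an absolute $\kappa\in(0,1)$ such that
$$\sum_{N<\kappa\sigma}\theta_N^2N\le\sigma/2 .$$

Let $F(z)=\sum_{N\ge\kappa\sigma}\theta_NM_N(z)$. By (5.3), its Euclidean Lipschitz constant is at most $\sqrt{6\sigma}$. By Cauchy–Schwarz, its $\ell^1$ Lipschitz constant is at most $\sum_{N\ge\kappa\sigma}\theta_N\le\sqrt{2/\kappa}$.

Multiplying the centred vector $\eta-1$ by $t$ cannot increase the mean of a convex function. Thus
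$$\mathbb EM_N(t\xi-\eta)\ge\mathbb EM_N\big(t(\xi-1)-(\eta-1)\big)-\varepsilon N\ge t\mu_N-\varepsilon N\ge\tfrac12(w_N-2\varepsilon N).$$
It follows that $\mathbb EF(t\xi-\eta)\ge\sigma/4$. On $\mathcal E_t$, however, $F(t\xi-\eta)=0$. Concentration and Proposition 5.3 give
$$\mathbb P(\mathcal E_t)\le e^{-c\sigma}\le e^{-c'\delta_{2\Gamma\varepsilon}}.\tag{5.5}$$
This proves the upper bound in Theorem B.

For Theorem A, take $\varepsilon=0$. Since $p(Q)=p(Q^*)$ and $\delta=\delta_0+\delta_0^*$, we get $p(Q)\le2e^{-c\delta}$. Antisymmetry gives $p(Q)\le1/2$. Multiplying these bounds yields $p(Q)^2\le e^{-c\delta}$. ∎

### 5.3. A covering property of posets

We show that a Euclidean ball can be covered efficiently once mass is allowed to move along the order. At each scale we push the mass as far as it will go, round the result to a net, and pass the rounding error to the next smaller scale.

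Let $\mathcal F_N$ be the set of $f\in K$ with $0\le f\le1$ and support of size at most $2N$.

**Lemma 5.4.**

1. *Suppose that $a_N\le N$, $\theta>0$, $0\le b\le\theta$ and $b(Q)\le\theta N$. Then $b-\theta f\in\mathcal C$ for some $f\in\mathcal F_N$.*
2. *The set $\mathcal F_N$ contains an $\ell^1$ net $\mathcal N_N$ of radius $N/16$ with $\log|\mathcal N_N|\lesssim w_{2N}^2/N$.*

*Proof.* (1) Among all $f$ with $0\le f\le1$ and $b-\theta f\in\mathcal C$, choose one that maximizes the inner product with a fixed strictly decreasing function. If $u<v$, $f_v>0$ and $f_u<1$, moving a little mass from $v$ to $u$ contradicts maximality. So $f_v>0$ implies $f_u=1$ for all $u<v$.

Hence $f\in K$, and $L=\{f=1\}$ belongs to $\mathcal L_N$. Every other point of the support is minimal in $Q\setminus L$. By (5.2), the support has size at most $N+a_N\le2N$.

(2) Every $f\in\mathcal F_N$ is a convex combination of indicators of sets in $\mathcal L_{2N}$. Apply Sudakov's inequality with radius $\sqrt N/32$. The difference of two elements of $\mathcal F_N$ has at most $4N$ nonzero coordinates, so Cauchy–Schwarz gives the stated $\ell^1$ radius. ∎

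**Proposition 5.5.** *Fix $\Lambda\ge1$. The implicit constants below depend only on $\Lambda$.*

1. *Let $R=\delta$. There is a set $\mathcal H\subset\mathbb R^Q$, with $\log|\mathcal H|\lesssim R$ and $|h|^2\lesssim R$ for $h\in\mathcal H$, such that every $r$ with $|r|^2\le\Lambda R$ satisfies*
$$r\in h+b+\mathcal C\quad\text{for some }h\in\mathcal H\text{ and some }b\text{ with }\|b\|_1\lesssim R .$$
2. *Let $R=\sigma_\varepsilon$, with $0<\varepsilon\le1/25$. The same holds with the conclusion replaced by*
$$r(L)\le h(L)+b(L)+\varepsilon|L|\quad\text{for all down-sets }L.$$

*Proof.* (1) **Scales.** Let $N_0$ be the least power of two that is at least $\max(1,600R)$. By Lemma 5.1, $N_0\lesssim R$, and $a_N,a_N^*\le N$ for all $N\ge N_0$. Put $N_j=16^jN_0$, and let $\ell\ge0$ be minimal with $N_\ell\ge n$. Then $\ell\lesssim\log n\lesssim R$.

Rank the coordinates of $r$ by decreasing absolute value. Let $r^0$ be the part of $r$ with ranks at most $N_0$. For $1\le j\le\ell$, let $r^j$ be the part with ranks in $(N_{j-1},N_j]$, and put $s_j=\|r^j\|_\infty$.

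We have $\|r^0\|_1\le\sqrt{N_0\Lambda R}\lesssim R$. If $\ell=0$, we are done with $\mathcal H=\{0\}$. Otherwise, comparing $s_j$ with the coordinates of rank in $(N_{j-1}/2,N_{j-1}]$ gives
$$\sum_{j=1}^\ell s_j^2N_j\le32|r|^2 .$$

Set $k_{\ell+1}=0$, and define successively
$$k_j=\big\lfloor k_{j+1}/2+s_j\sqrt{N_j}\big\rfloor+1,\qquad\theta_j=k_j/\sqrt{N_j}.$$
Then $\theta_j\ge2\theta_{j+1}+s_j$, with $\theta_{\ell+1}=0$. The triangle inequality in $\mathbb R^\ell$ gives
$$\sum_jk_j^2\lesssim|r|^2+\ell\lesssim R.\tag{5.6}$$

**Pushing and rounding.** Starting from $b^\ell=r^\ell$, we construct vectors $b^j$ that satisfy, for $j\ge1$,
$$\|b^j\|_\infty\le\theta_j,\qquad\|b^j\|_1\le\theta_jN_j.\tag{5.7}$$
Given $b^j$, apply Lemma 5.4(1) to $b^j_+$ in $Q$ and to $b^j_-$ in $Q^*$. Since $\mathcal C^*=-\mathcal C$, we obtain $f\in\mathcal F_{N_j}$ and $f^*\in\mathcal F^*_{N_j}$ with
$$b^j\in\theta_j(f-f^*)+\mathcal C .$$
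Let $g,g^*$ be nearest points to $f,f^*$ in the nets of Lemma 5.4(2). Put
$$h^j=\theta_j(g-g^*),\qquad e^j=\theta_j(f-f^*)-h^j,\qquad b^{j-1}=e^j+r^{j-1}.$$
Then $\|e^j\|_\infty\le2\theta_j$ and $\|e^j\|_1\le2\theta_jN_{j-1}$. For $j\ge2$, this gives (5.7) for $b^{j-1}$. At the last step,
$$\|b^0\|_1\le2\theta_1N_0+\|r^0\|_1=\tfrac12k_1\sqrt{N_0}+\|r^0\|_1\lesssim R .$$
Summing over $j$ gives $r\in h+b^0+\mathcal C$, where $h=\sum_jh^j$.

**Size and number of the centres.** We have $\|h^j\|_\infty\le\theta_j$ and $\|h^j\|_1\le4\theta_jN_j$. By (5.3) and (5.6), $|h|^2\lesssim R$.

The vector $h$ is determined by the positive integers $k_j$ and the chosen net points. Since $\sum_jk_j\lesssim R$, there are at most $e^{CR}$ possible sequences $(k_j)$. The logarithm of the number of choices of net points is at most
$$C\sum_j\frac{w_{2N_j}^2+(w^*_{2N_j})^2}{N_j}\lesssim\sigma_0+\sigma_0^*\le6R .$$
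Take $\mathcal H$ to be the set of all vectors $h$ produced in this way.

(2) Define $N_0$ as before, with $R=\sigma_\varepsilon$, so that $a_N\le N$ for $N\ge N_0$. Now take $\ell$ minimal with $N_\ell\ge\min(n,\Lambda R/\varepsilon^2)$. Lemma 5.1(1) again gives $\ell\lesssim R$. The coordinates of rank greater than $N_\ell$ are at most $\varepsilon$, and they account for the term $\varepsilon|L|$.

Run the same construction on the remaining coordinates, discarding $b^j_-$ at each step; that is, take $f^*=g^*=0$. Then $b^j(L)\le h^j(L)+e^j(L)$ for every down-set $L$, and all norm estimates remain valid. If $\ell\ge1$, then $N_\ell\le16\Lambda R/\varepsilon^2$. The logarithm of the number of choices of net points is therefore at most
$$C\sum_{j=1}^\ell w_{2N_j}^2/N_j\lesssim\sigma_\varepsilon+\varepsilon^2N_\ell\lesssim R .\qquad∎$$

### 5.4. Proof of the lower bound in Theorem A

We pass from a covering to a probability by pigeonholing and translating, as in the work of Kuelbs and Li on small balls [12]. For every Borel set $\mathcal A$,
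$$\mathbb P(Z-h\in\mathcal A)^2\le e^{9|h|^2/8}\,\mathbb P(Z\in\mathcal A).\tag{5.8}$$
This follows from Cauchy–Schwarz, because direct integration and Hoeffding's lemma give
$$\int\frac{\varphi(z+h)^2}{\varphi(z)}\,dz=\prod_u\frac{2e^{|h_u|}+e^{-2|h_u|}}3\le e^{9|h|^2/8}.$$

**Approximate comparability.** Proposition 5.3 with $\varepsilon=0$, applied to $Q$ and $Q^*$, gives $\mathbb E|\hat Z|^2\lesssim\sigma_0+\sigma_0^*\le6\delta$. So $|\hat Z|^2\le\Lambda\delta$ with probability at least $1/2$, for an absolute constant $\Lambda$.

Recall that $Z-\hat Z\in\mathcal C$. By Proposition 5.5(1), some $h\in\mathcal H$ satisfies $\mathbb P(Z-h\in\mathcal C+B)\ge e^{-C\delta}$, where $B=\{b:\|b\|_1\le C_2\delta\}$. By (5.8),
$$\mathbb P(Z\in\mathcal C+B)\ge e^{-C_3\delta}.\tag{5.9}$$

**Exact comparability.** Let $D$ be the set of elements that are minimal or maximal in $Q$. By (5.2) and Lemma 5.1, $|D|\le a_1+a_1^*\lesssim\delta$.

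The comparability graph on $D$ is connected. To see this, choose a minimal element $m(u)\le u$ for each $u\in Q$. If $u<v$, then $m(u)$ and $m(v)$ lie below a common maximal element. Connectedness of $Q$ thus joins all the $m(u)$ inside $D$, and each $u\in D$ is comparable to $m(u)$.

Choose a spanning tree of this graph, and let
$$\mathcal P=\Big\{\sum t_{uv}(e_v-e_u):0\le t_{uv}\le1\Big\}\subset\mathcal C,$$
where the sum is over tree edges $u<v$. These edge vectors form a basis of the lattice of integer vectors on $D$ with sum zero. Hence $\mathcal P$ has $(|D|-1)$-dimensional volume one, measured by deleting a coordinate.

We have $\mathbb P(\|Z_D\|_1>C_4\delta)\le2^{|D|}e^{-C_4\delta/2}$. For a large absolute $C_4$, it follows from (5.9) that
$$\mathcal A=\{z\in\mathcal C+B:\|z_D\|_1\le C_4\delta\}$$
has probability at least $\frac12e^{-C_3\delta}$. Its projection onto the coordinates in $Q\setminus D$ has at least the same probability.

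Take $z\in\mathcal A$, with $z-b\in\mathcal C$ and $b\in B$. Move $b_+$ to minimal elements and $b_-$ to maximal elements. This produces $b'\in B$, supported on $D$, with $z-b'\in\mathcal C$. Therefore
$$z-b'+\mathcal P\subset\mathcal C .$$
All points of this set agree with $z$ outside $D$. Their restrictions to $D$ have $\ell^1$ norm at most $(C_2+C_4)\delta+2|D|$, so the density of $Z_D$ is at least $e^{-C\delta}$ there.

Integrating first over the coordinates in $D$ and then over the others, we obtain
$$\int_{\mathcal C}\varphi\,d\lambda\ge e^{-C\delta}\cdot\tfrac12e^{-C_3\delta}.$$
Finally, $\int_H\varphi\,d\lambda$ is the density of $Z(Q)$ at zero, which is at most $1/2$. Proposition 3.1 completes the proof. ∎

### 5.5. Proof of the lower bound in Theorem B

Put $t=1-\varepsilon/2$, $\varepsilon'=\varepsilon/(4\Gamma+4)$ and $R=\sigma_{\varepsilon'}\le6\delta_{\varepsilon'}$. By Proposition 5.3, the vector $r=(\hat Z-\Gamma\varepsilon')_+$ satisfies $|r|^2\le\Lambda R$ with probability at least $1/2$. Also $Z(L)\le r(L)+\Gamma\varepsilon'|L|$ for every down-set $L$.

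Apply Proposition 5.5(2). Replace $b$ by $b_+$, move its mass to minimal elements, and round up to integers. None of these steps decreases $b(L)$. There are at most $a_1\lesssim R$ minimal elements, so the resulting vector has $\ell^1$ norm $\lesssim R$ and takes at most $e^{CR}$ values.

Some fixed pair $h,b$ therefore satisfies
$$\mathbb P\big((Z-h-b)(L)\le\varepsilon|L|/4\text{ for all }L\big)\ge e^{-CR}.$$
Remove $h$ by (5.8), and remove $b$ using $\varphi(z+b)\le e^{\|b\|_1}\varphi(z)$. This gives
$$\mathbb P\big(Z(L)\le\varepsilon|L|/4\text{ for all }L\big)\ge e^{-C'R}.\tag{5.10}$$

Next, $\eta_u-t\xi_u$ stochastically dominates $s-Z_u$, where $s=\log\frac2{1+t}\ge\varepsilon/4$. Indeed, the distribution function of $\eta_u-t\xi_u$ is
$$\frac{te^{x/t}}{1+t}\quad(x\le0),\qquad1-\frac{e^{-x}}{1+t}\quad(x\ge0).$$
It agrees with that of $s-Z_u$ for $x\ge s$. For $x\le s$ it is at most $(1+t)e^x/4$, which is the distribution function of $s-Z_u$ there. The coordinates are independent, so (5.10) implies $\mathbb P(\mathcal E_t)\ge e^{-C'R}$.

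On $\mathcal E_t\cap\{\xi(Q)\ge t\eta(Q)\}$, Proposition 4.1 gives $\Pi_Q\ge t^2\ge1-\varepsilon$. Chernoff's bound gives
$$\mathbb P\big(\xi(Q)<t\eta(Q)\big)\le\big(4t/(1+t)^2\big)^n\le e^{-n\varepsilon^2/16},$$
and the theorem follows. ∎

### 5.6. Proof of Corollaries 3.2 and 4.2

*Corollary 3.2(1).* Lemma 5.1(1) gives $\delta\gtrsim\log n$. Inequality (5.4), with $N\in[n,2n)$, gives $\delta\gtrsim W^2/n$.

By Dilworth's theorem, $Q$ can be partitioned into $W$ chains, of sizes $n_i$. Dropping the relations between different chains enlarges $K$. Hence
$$\delta\le\sum_i(1+\log n_i)\le W\log(en/W).$$
Now apply Theorem A.

*Corollary 3.2(2).* Here $W\gtrsim n/\sqrt k$, so $\delta\gtrsim n/k$. For the reverse bound, distribute $(G_u)_+$ evenly among the lower covers of $u$, and $-(G_u)_-$ evenly among its upper covers. If there are no such covers, leave that mass in place. The resulting vector $r$ satisfies $G-r\in\mathcal C$, so $\delta\le\mathbb E|r|^2$.

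If $v$ has $j$ ones and $|j-k/2|\le k/4$, then
$$\mathbb Er_v=\frac1{\sqrt{2\pi}}\Big(\frac{k-j}{j+1}-\frac j{k-j+1}\Big)=O\Big(\frac{|k-2j|}k\Big),\qquad\operatorname{Var}r_v=O(1/k).$$
The remaining vertices number at most $2ne^{-k/8}$ and have $\mathbb Er_v^2\lesssim k^2$. Since $(k-2j)^2$ has average $k$ over the cube, $\mathbb E|r|^2\lesssim n/k$. Apply Theorem A. ∎

*Corollary 4.2.* Use the same variables $\xi,\eta$ for all $k$. Then
$$\Pi_{Q_k}=\frac{\xi(Q_k)}{\eta(Q_k)}\min_{\emptyset\ne L\subset Q_k}\frac{\eta(L)}{\xi(L)}\longrightarrow\Pi_\infty$$
almost surely, by the law of large numbers. The lower bound follows from Theorem B and the portmanteau theorem. The event $\{\Pi_\infty\ge t\}$ implies $\mathcal E_t$ for every $Q_k$, so (5.5) gives the upper bound. The last assertion follows because $\Pi_\infty\le1$ almost surely and $\delta_\varepsilon$ is nonincreasing in $\varepsilon$. ∎

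## Appendix A. Proof of Lemma 5.2

Write $a=a_N$. The inequality $w_N\le\mu_N$ is (5.1).

**Counting down-sets.** Fix $L_0\in\mathcal L_N$ and an integer $\rho\ge1$. We claim that at most $\binom{a+\rho}\rho$ sets $L\in\mathcal L_N$ contain $L_0$ and satisfy $|L\setminus L_0|\le\rho$.

Explore $L$ starting from $L_0$. In a fixed order, examine an unexamined minimal element of the complement of the current set, and accept it exactly when it lies in $L$. The process ends at $L$. It makes at most $\rho$ acceptances. By (5.2) it makes at most $a$ rejections, since rejected elements remain minimal in the complement.

The resulting words of acceptances and rejections determine $L$ and form a prefix-free family. Padding them to exactly $\rho$ acceptances and $a$ rejections proves the claim. In particular,
$$|\mathcal L_N|\le\binom{a+N}N\le\big(e(1+a/N)\big)^N.\tag{A.1}$$

Now fix $V\in\mathcal L_N$ and suppose that $|L\triangle V|\le\rho$. By (5.2) and Dilworth's theorem, $V$ splits into at most $a$ chains. The set $L\cap V$ is determined by the number of elements removed from the top of each chain, so it has at most $\binom{a+\rho}\rho$ possible values. Applying the claim with $L_0=L\cap V$ gives
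$$\#\{L\in\mathcal L_N:|L\triangle V|\le\rho\}\le4^{a+\rho}.\tag{A.2}$$

**Chaining.** Concentration for linear functions gives
$$\mathbb P\Big(|Z(L)-Z(V)|>C\big(\sqrt{y\,|L\triangle V|}+y\big)\Big)\le2e^{-y}.\tag{A.3}$$
With $V=\emptyset$, a union bound and (A.1) prove the second upper bound of the lemma.

For the first, apply the majorizing measure theorem to the indicators of the sets in $\mathcal L_N$. Let $\pi_j(L)$ be a nearest set to $L$ in $T_j$, and put $\rho_j(L)=|L\triangle\pi_j(L)|$. Then
$$\sum_j\sqrt{2^j\rho_j(L)}\lesssim w_N\quad\text{for every }L\in\mathcal L_N .$$
Fix $x\ge1$. By (A.2), (A.3) and a union bound, outside an event of probability $Ce^{-x}$ the following hold for every $j$:

* $|Z(V)-Z(V')|\lesssim x\big(\sqrt{2^j|V\triangle V'|}+2^j\big)$ for $V\in T_j$ and $V'\in T_{j-1}$;
* $|Z(L)-Z(V)|\lesssim x(a+2^j)$ for $V\in T_j$ and $L\in\mathcal L_N$ with $|L\triangle V|\le2^j$.

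Given $L$, let $J$ be the first index with $\rho_J(L)\le2^J$. If $J\ge1$, then $2^J\le2\sqrt{2^{J-1}\rho_{J-1}(L)}\lesssim w_N$. Summing along $\pi_0(L),\dots,\pi_J(L),L$ gives
$$Z(L)-Z(\pi_0(L))\lesssim x(w_N+2^J+a)\lesssim x(w_N+a).$$
The set $\pi_0(L)$ does not depend on $L$, and its $Z$-weight has mean zero. Integrating the tail in $x$ gives $\mu_N\lesssim w_N+a$. ∎

## References

1. D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference 3 (2014).
2. S. Bobkov, M. Ledoux, *Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution*, Probab. Theory Related Fields 107 (1997).
3. S. Chatterjee, A. Guntuboyina, B. Sen, *On matrix estimation under monotonicity constraints*, Bernoulli 24 (2018).
4. N. Christo, M. Michelen, *Comparability of random permutations in the strong Bruhat order*, arXiv:2602.16625.
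5. F. D. Cunden, J. Czartowski, G. Gramegna, A. de Oliveira Junior, *Relative volume of comparable pairs under semigroup majorization*, arXiv:2410.23196.
6. F. D. Cunden, J. Czartowski, G. Gramegna, M. Ligabò, *Limits of stochastic semigroups and block-triangular majorisation*, arXiv:2609.04057.
7. F. D. Cunden, P. Facchi, G. Florio, G. Gramegna, *Generic aspects of the resource theory of quantum coherence*, Phys. Rev. A 103 (2021).
8. S. Fried, *The probability that two random points on the $n$-probability simplex are comparable with respect to the first order stochastic dominance and the monotone likelihood ratio partial orders*, arXiv:1910.01752.
9. I. M. Gelfand, M. I. Graev, A. Postnikov, *Combinatorics of hypergeometric functions associated with positive roots*, The Arnold–Gelfand Mathematical Seminars, Birkhäuser, 1997.
10. Q. Han, T. Wang, S. Chatterjee, R. J. Samworth, *Isotonic regression in general dimensions*, Ann. Statist. 47 (2019); arXiv:1708.09468.
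11. V. Jain, M. Kwan, M. Michelen, *Entangled states are typically incomparable*, arXiv:2406.03335.
12. J. Kuelbs, W. V. Li, *Metric entropy and the small ball problem for Gaussian measures*, J. Funct. Anal. 116 (1993).
13. A. Postnikov, *Permutohedra, associahedra, and beyond*, Int. Math. Res. Not. (2009).
14. V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. 36 (1965).
15. M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.
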